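# Sufficient Operational Statistics: A Short Proof of the Factorization Theorem

Claude

*Autonomous unpublished manuscript*

When the payoff is homogeneous and the distribution is known up to scale, a homogeneous statistic that factorizes the sample distribution is enough to determine an optimal scale-equivariant decision, provided one exists with finite payoff. How little is needed to prove this theorem of Jia and Katok (2022)? This note derives it by taking two independent samples and multiplying each by the statistic of the other. The argument needs no Jacobian, polar coordinates, invariant measure, or completeness, and it treats density and mass functions together. It also gives the form of the optimal rule: a multiple of the statistic if the statistic has degree one and does not change sign, and a rule with one coefficient for each sign in general.

*Key words:* operational statistics, sufficiency, data reduction, scale equivariance

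## 1 Introduction and Problem Formulation

A data-driven decision rule may use every coordinate of the sample, yet the best rule often uses only one number, such as a sum or a maximum. In classical estimation, reductions of this kind are recognized by factorizing the likelihood. Jia and Katok (2022) showed that the same test works for a class of decision problems. This note gives a shorter proof of their result.

The setting is that of operational statistics (Liyanage and Shanthikumar 2005, Chu et al. 2008; see Feng and Shanthikumar 2023 for later developments). The observed sample is $\hat{\mathbf X}=\theta\hat{\mathbf Z}\in\mathbb R^n$, and the future outcome is $\mathbf X=\theta\mathbf Z\in\mathbb R^m$. The scale $\theta>0$ is unknown. The vectors $\hat{\mathbf Z}$ and $\mathbf Z$ are independent and have known distributions; the components within each may be dependent.

All functions are Borel. A function $f$ is *homogeneous of degree $k$* if $f(\lambda\mathbf x)=\lambda^kf(\mathbf x)$ for all $\lambda>0$. The payoff $\phi$ is homogeneous of degree $k$ jointly in the decision and the outcome. A *rule* is a degree-one homogeneous function $r:\mathbb R^n\to\mathbb R$. Its expected payoff is

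$$
\mathbb E\big[\phi(r(\hat{\mathbf X}),\mathbf X)\big]=\theta^kV(r),\qquad V(r)=\mathbb E\big[\phi(r(\hat{\mathbf Z}),\mathbf Z)\big]. \tag{1}
$$

Only rules for which this expectation is defined are compared. A rule is *optimal* if it maximizes $V$, and it is then best at every scale.

Chu et al. (2008) characterized optimal rules through a Bayesian analysis. Jia and Katok (2022) obtained their reduction to a statistic $t$ by showing, through a Jacobian calculation, that $t(\hat{\mathbf Z})$ is independent of $\hat{\mathbf Z}/t(\hat{\mathbf Z})$. Independence results of this type are classical. They appear in the theory of sufficiency and invariance (Hall et al. 1965, Berk 1972), in the study of location families (Eberl 1983), and in the theory of star-shaped distributions (Fernández et al. 1995, Kamiya et al. 2008).

The contribution here is the proof. Its only statistical ingredient is the textbook fact that factorization implies classical sufficiency. Everything specific to scale families follows from the commutativity of multiplication.

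## 2 Sufficient Operational Statistics

The following definition is due to Jia and Katok (2022). It is worded here to allow for ties among optimal rules.

**Definition 1** A statistic $t$ is a *sufficient operational statistic* if some optimal rule is a function of $t$.

We consider homogeneous statistics $t:\mathbb R^n\to\mathbb R$ such that, for every $\theta>0$, the density or mass function of $\hat{\mathbf X}$ has the form

$$
f_\theta(\hat{\mathbf x})=h(\hat{\mathbf x})\,g(t(\hat{\mathbf x}),\theta). \tag{2}
$$

**Theorem 1 (Factorization Theorem)** *Suppose that (2) holds with $t$ homogeneous, and that an optimal rule with finite payoff exists. Then $t$ is a sufficient operational statistic.*

The statistic may have any degree and may vanish or change sign. The existence of an optimal rule is presupposed in the original statement as well. That statement also requires $h$ to be homogeneous, which our proof does not use.

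To describe the optimal rule, let $\beta$ be the degree of $t$. If $\beta\neq0$, let $t_+$ equal $|t|^{1/\beta}$ where $t>0$ and zero elsewhere, and let $t_-$ equal $|t|^{1/\beta}$ where $t<0$ and zero elsewhere. If $\beta=0$, set $t_+=t_-=0$. In each case $t_+$ and $t_-$ are degree-one homogeneous functions that depend on the sample only through $t$.

**Theorem 2 (Solution)** *Suppose that (2) holds with $t$ homogeneous.*

*(i) Let $t$ have degree one, with $t(\hat{\mathbf Z})\ge0$ almost surely. If $a^*$ maximizes*

$$
J(a)=\mathbb E\big[\phi(a\,t(\hat{\mathbf Z}),\mathbf Z)\big], \tag{3}
$$

*then the rule $a^*t$ is optimal.*

*(ii) In general, if $(a^*,b^*)$ maximizes $V(at_++bt_-)$, then the rule $a^*t_++b^*t_-$ is optimal.*

Appendix A contains the proofs. For a positive degree-one statistic, the idea is as follows. Take independent base samples $\hat{\mathbf Z}$ and $\hat{\mathbf Z}'$ with statistics $T$ and $T'$. The rescaled samples $T'\hat{\mathbf Z}$ and $T\hat{\mathbf Z}'$ have the same statistic, $TT'$. By classical sufficiency, they therefore have the same distribution given $(T,T')$. Applying a rule $r$ to both and dividing by $T'$ shows that $r(\hat{\mathbf Z})$ is distributed as $T$ times an independent random coefficient. A random coefficient cannot do better than the best fixed one.

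**Example 1 (Newsvendor Example)** Let demand be exponential, with price $p$ and unit cost $c$, where $p>c>0$. Take two independent observations and let $t$ be their sum. For $a\ge0$,

$$
J(a)=p\big(1-(1+a)^{-2}\big)-2ca .
$$

Consider the rule that orders the first observation. Its coefficient $\hat Z_1/(\hat Z_1+\hat Z_2)$ is uniform on $(0,1)$, so the argument above gives it the payoff $\int_0^1J(a)\,da=p/2-c$. This agrees with the direct calculation $p\,\mathbb E[\min(\hat Z_1,Z)]-c$. The best fixed coefficient is $(p/c)^{1/3}-1$, as found by Liyanage and Shanthikumar (2005).

Jia and Katok state part (i) without a sign condition, although their proof treats $t$ as positive. A nonpositive statistic can be replaced by $-t$. For a statistic that takes both signs, the one-coefficient formula can fail, and part (ii) is the correct form.

**Example 2 (Sign Change Example)** Let $m=n=1$, let $\hat Z$ and $Z$ be standard normal, and let $\phi(y,x)=-(y-|x|)^2$. Then (2) holds with $h=1$ and $t(\hat x)=\hat x$. Here $J(a)=-1-a^2\le-1$, whereas the rule $(2/\pi)|\hat x|$ earns $-1+4/\pi^2$. The better rule is still a function of $t$, in agreement with Theorem 1.

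## 3 Performance Analysis

The proof also gives the exact loss from using any other rule.

**Corollary 1** *Suppose that (2) holds, that $t$ has degree one with $t(\hat{\mathbf Z})>0$ almost surely, and that $J$ attains a finite maximum at $a^*$. Then, for every rule $r$,*

$$
V(a^*t)-V(r)=\mathbb E\Big[J(a^*)-J\big(r(\hat{\mathbf Z})/t(\hat{\mathbf Z})\big)\Big].
$$

*Hence $r$ is optimal if and only if $r(\hat{\mathbf Z})/t(\hat{\mathbf Z})$ almost surely maximizes $J$. If the maximizer is unique, every optimal rule equals $a^*t$ almost surely.*

The finite-sample bound of Jia and Katok (2022, Theorem 3) compares $a^*t$ with the decision made under a known scale. Its proof uses the definition of $a^*$ rather than the proof of optimality, so it is unaffected.

## 4 Discussions and Ending Remarks

**Benchmarking**

The earlier routes to Theorem 1 that we know each need a step that is absent here.

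- *Change of variables.* Jia and Katok (2022) solve implicitly for one coordinate, expand an $n\times n$ Jacobian, and partition the support when the solution is not unique.
- *Decomposition along rays.* The shortest earlier route replaces that Jacobian by polar coordinates or an orbital decomposition (Kamiya et al. 2008, Theorem 3.1 and Section 4). It requires factoring the reference measure and changing variables along each ray, with a separate version for mass functions. One can instead cancel $h$ in the Bayesian formula of Chu et al. (2008), but that formula must first be derived.
- *Sufficiency and invariance.* The theorem of Hall et al. (1965) requires replacing almost invariant sets by invariant ones, a step usually justified with Haar measure.
- *Basu's theorem.* Basu (1955) gives the independence at once for a complete statistic, but Theorem 1 does not assume completeness.

The present proof writes down one conditional distribution and observes that it is symmetric in the two samples. No density is transformed or integrated over the scale.

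**Related Ideas**

Lemma 1 below is equivalent to the known independence of $t(\hat{\mathbf Z})$ and $\hat{\mathbf Z}/t(\hat{\mathbf Z})$, and we claim no novelty for its conclusion. Rescaling a fresh sample to match a given statistic is the conditional simulation method of Engen and Lillegård (1997). Lindqvist and Taraldsen (2005) analyze that method by making the parameter random. The use of two copies and commutativity resembles the usual proof that Haar measure on an abelian group is unique (Rudin 1962, Chapter 1). Our step is to take each sample's statistic as the random scale for the other. We have not seen this argument elsewhere, although one so short may have been noticed before.

**Limitations and Possible Further Research**

The exchange depends on $TT'=T'T$. Location-scale transformations do not commute, so this note does not reprove the two-parameter extension in Appendix E of Jia and Katok (2022). It would be useful to find an equally short argument for that case.

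## Appendices

### A Proofs of Theorems 1 and 2

We use the following classical fact. It involves neither scaling nor payoffs, and Appendix B recalls its proof.

**Fact (Fisher–Neyman; Halmos and Savage 1949)** *If a family of distributions on $\mathbb R^n$ has densities (2) with respect to one $\sigma$-finite measure, then there is a Markov kernel $K$, the same for all $\theta$, such that $K(s,\cdot)$ is a conditional distribution of the sample given $t=s$.*

For densities, the measure is Lebesgue measure. For mass functions, only countably many scales occur below, and we use counting measure on the union of their supports. The symbol $\overset{d}{=}$ denotes equality in distribution.

**Lemma 1 (Exchange)** *Suppose that (2) holds, that $t$ has degree one, and that $T=t(\hat{\mathbf Z})>0$ almost surely. Let $\hat{\mathbf Z}'$ be a copy of $\hat{\mathbf Z}$ independent of $(\hat{\mathbf Z},\mathbf Z)$, and let $T'=t(\hat{\mathbf Z}')$. Then*

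$$
\hat{\mathbf Z}\overset{d}{=}\frac{T}{T'}\,\hat{\mathbf Z}'.
$$

**Proof of Lemma 1.** For each fixed $\theta$, the sample $\theta\hat{\mathbf Z}$ has statistic $\theta T$, so its conditional distribution given $T$ is $K(\theta T,\cdot)$. Since $T'$ is independent of $\hat{\mathbf Z}$, we may put $\theta=T'$. The same holds with the two samples interchanged. Thus, for every Borel set $D$, almost surely

$$
\mathbb P(T'\hat{\mathbf Z}\in D\mid T,T')=K(T'T,D)=K(TT',D)=\mathbb P(T\hat{\mathbf Z}'\in D\mid T,T').
$$

Hence $(T'\hat{\mathbf Z},T')\overset{d}{=}(T\hat{\mathbf Z}',T')$. Divide the first component by the second. $\square$

**Proof of Theorems 1 and 2.**

*Positive degree-one statistics.* Let $t$ be as in Lemma 1. Applying a rule $r$ to both sides of the lemma gives $r(\hat{\mathbf Z})\overset{d}{=}AT$, where $A=r(\hat{\mathbf Z}')/T'$. The vector $\mathbf Z$ is independent of both samples, and $A$ is independent of $(T,\mathbf Z)$. Therefore

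$$
V(r)=\mathbb E[\phi(AT,\mathbf Z)]=\mathbb E[J(A)]. \tag{4}
$$

The last equality is Tonelli's theorem for the positive and negative parts of $\phi$, which also shows that $J(A)$ is almost surely defined.

If $a^*$ maximizes $J$, then (4) gives $V(r)\le J(a^*)=V(a^*t)$, which is Theorem 2. Now let $r$ be optimal with finite payoff. The variable $J(A)$ cannot be almost surely below its own mean, so $J(a)\ge V(r)$ for some $a$. The rule $at$ is then optimal, which is Theorem 1.

*Other degrees and signs.* This step is needed only when $t$ is not already positive and of degree one. Partition $\mathbb R^n$ into $\{t_+>0\}$, $\{t_->0\}$, and the remainder. Each set is invariant under scaling. Conditioning the sample on one of positive probability therefore gives another scale family satisfying (2), with $h$ multiplied by an indicator and a constant.

On $\{t_+>0\}$, the statistic $t$ is a function of $t_+$, so Lemma 1 applies to $t_+$. Likewise, it applies to $t_-$ on $\{t_->0\}$. On the remainder, $t(2\hat{\mathbf Z})=t(\hat{\mathbf Z})$, so the Fact gives $2\hat{\mathbf Z}\overset{d}{=}\hat{\mathbf Z}$ conditionally on that set. This forces $\hat{\mathbf Z}=\mathbf 0$ almost surely there, and every rule has $r(\mathbf 0)=0$. Combining the three cases,

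$$
r(\hat{\mathbf Z})\overset{d}{=}A\,t_+(\hat{\mathbf Z})+B\,t_-(\hat{\mathbf Z})
$$

for some pair $(A,B)$ independent of $(\hat{\mathbf Z},\mathbf Z)$. Thus (4) holds with $J(A,B)$ in place of $J(A)$, where $J(a,b)=V(at_++bt_-)$. The two conclusions drawn from (4) now give Theorem 2(ii) and Theorem 1. Under the assumptions of Theorem 2(i), $t_+=t$ and $t_-=0$ almost surely, so that part follows as well. $\square$

**Proof of Corollary 1.** Subtract (4) from $V(a^*t)=J(a^*)$, and note that $A\overset{d}{=}r(\hat{\mathbf Z})/t(\hat{\mathbf Z})$. The nonnegative variable $J(a^*)-J(A)$ has mean zero exactly when it vanishes almost surely. $\square$

### B Proof of the Classical Fact

This is the standard argument of Halmos and Savage (1949), included so that the note is self-contained. Write $P_\theta$ for the distributions. Taking absolute values, assume $h,g\ge0$. Let $\nu$ be a finite measure equivalent to the dominating measure.

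Choose a sequence $\theta_1,\theta_2,\ldots$ that maximizes $\nu\big(\bigcup_j\{f_{\theta_j}>0\}\big)$. The supremum is attained because countably many sequences can be merged into one. By maximality, every $f_\theta$ vanishes almost everywhere outside this union. Hence $Q=\sum_j2^{-j}P_{\theta_j}$ dominates every $P_\theta$. The factor $h$ cancels in the density ratio, so

$$
\frac{dP_\theta}{dQ}=w_\theta(t),\qquad w_\theta(s)=\frac{g(s,\theta)}{\sum_j2^{-j}g(s,\theta_j)}.
$$

Let $K$ be a regular conditional distribution of the sample given $t$ under $Q$. For Borel sets $D\subseteq\mathbb R^n$ and $I\subseteq\mathbb R$,

$$
P_\theta(D\cap\{t\in I\})=\int_{\{t\in I\}}\mathbb I_D\,w_\theta(t)\,dQ=\int_{\{t\in I\}}K(t,D)\,w_\theta(t)\,dQ=\int_{\{t\in I\}}K(t,D)\,dP_\theta .
$$

Thus the same $K$ serves for every $\theta$. $\square$
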